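# Exact Adaptive Inventory Routing with a Thermometer: Fixed Calendars on Disjoint Neighborhoods

Claude

*Autonomous unpublished manuscript*

We study the heating oil model of Bertsimas, Gupta and Tay. A supplier fixes a calendar of vehicle visits to neighborhoods, and then adapts delivery quantities to nonnegative, temperature-driven demand. We ask how much information the supplier needs. When the neighborhoods are disjoint and none holds more than half of the customers, a thermometer at the depot and a nozzle that stops at a full tank are as good as a perfect forecast: the same calendars avoid all stockouts. This gives an exact integer formulation of the fully adaptive problem, with no variables for individual customers. On such a calendar of $T$ days, affine rules can need vehicles $T/2$ times larger. With two neighborhoods per customer, checking a given calendar is PSPACE-hard. Finally, for any neighborhoods, fixing the calendar multiplies the worst-case routing cost by at most 3, and this is tight. This last bound assumes even $T$, no customer-specific noise and no limits on vehicle counts.

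*Key words:* robust optimization, inventory routing, adaptive policies, value of information, computational complexity

## 1. Introduction

A heating oil supplier must keep thousands of tanks from running dry during a winter whose temperatures are unknown. Bertsimas, Gupta and Tay, henceforth BGT, model this problem with two kinds of decisions:

- **Calendar:** before the season, the supplier chooses which neighborhoods are visited on each day. This determines the fleet size and the routing cost.
- **Quantities:** on each visit, the supplier divides a vehicle's load among the customers of the neighborhood.

Each customer's demand is a hinge function of a common temperature, which ranges over a set motivated by the Central Limit Theorem. BGT regard fully adaptive quantities as intractable. They instead use affine functions of past demand, which they assume is reported by sensors in the customers' buildings.

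We ask what this information is worth. Which calendars become safe once the supplier has sensors and uses them optimally, and which become safe only with a perfect forecast? The answer depends on a parameter that BGT record in their appendix: the number of routes covering each customer. It is one in their four largest instances and four in the others.

We prove the following results.

1) **Exactness.** Suppose that each customer lies on one route, and that no route holds more than half of the customers. A calendar that is safe under perfect foresight is then safe for a policy that observes only past temperatures and stops pumping at a full tank. The safe calendars are described by $O(T^2)$ explicit inequalities per route (Theorem 2).

2) **The loss from affine rules.** With a single customer, affine rules can need $T/2$ times the vehicle capacity on the optimal calendar. With the original capacity, they then incur at least twice the optimal cost (Proposition 1).

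3) **Overlap.** Whenever two distinct routes share a customer, there are data for which forecasts have value (Proposition 2). With two routes per customer, deciding whether a given calendar admits a safe adaptive policy is PSPACE-hard, although all remaining decisions are continuous (Theorem 3).

4) **Rescheduling.** Suppose that $T$ is even, there is no customer-specific noise, and vehicle counts are unrestricted. For any routes, some fixed calendar costs at most three times the worst-case cost of a planner who chooses the calendar with perfect foresight. The factor 3 is tight (Theorem 4).

Section 2 reviews earlier work. Section 3 states the model and shows that the customers on a route share a worst case for each time window. Sections 4 and 5 treat disjoint and overlapping neighborhoods. Section 6 considers rescheduling, and Section 7 concludes.

## 2. Related Work

Solyalı et al. (2012) study robust inventory routing with quantities fixed in advance, and Jia et al. (2026) study a distributionally robust cyclic version. Affine rules were introduced by Ben-Tal et al. (2004). They are optimal for one-dimensional systems with interval uncertainty (Bertsimas et al. (2010)), but can be far from optimal in general (Bertsimas and Goyal (2012)). Bandi et al. (2019) develop periodic-affine policies for inventory networks. In our setting many tanks share a vehicle, and the demand set is non-convex and couples both days and customers. We know of no earlier exact formulation of the fully adaptive problem in this setting.

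The closest work to our policy comes from communication networks. Georgiadis et al. (1997) study the delay and buffer requirements of flows sharing a link. Sariowan et al. (1999) give the service curve earliest deadline (SCED) rule, which meets the guarantees of all flows if their sum fits within the capacity of every interval. Chang et al. (2002) extend this theory to time-varying systems. The scheduling rule in Algorithm 1, and the invariant (7) that justifies it, are adaptations of SCED.

In that literature each flow has its own traffic constraint, so all flows can attain their worst cases together by assumption. Here that property must be proved, and it fails for a slightly more general temperature set. Our proof is a majorization argument in the sense of Marshall et al. (2011). Inequalities that count the visits needed in a time window are also familiar as valid cuts for deterministic inventory routing (Archetti et al. (2007), Coelho and Laporte (2014)). We show that their robust versions describe the adaptive problem completely on disjoint routes.

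On the complexity side, Atamtürk and Zhang (2007) prove NP-hardness for two-stage robust network flows. Goerigk et al. (2022) and Grüne et al. (2026) prove PSPACE-hardness for multistage robust problems with discrete recourse. Our recourse consists only of continuous deliveries. We reduce from games against nature (Papadimitriou (1985)) and, like Goerigk et al., represent a Boolean variable by two coordinates of a budgeted set. We turn a worst case into an average by the replication argument of the binomial option model (Cox et al. (1979)).

## 3. Problem Formulation

We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $u[s,t]=\sum_{r=s}^t u^r$. Empty sums are zero.

### 3.1. Constraints and Uncertainty

There are $N$ customers, $T$ days and $\Theta$ routes. The routes are distinct nonempty sets of customers that together cover all customers. Route $\theta$ costs $c_\theta\ge0$ per visit. A *calendar* is a vector of variables $v_\theta^t\in\{0,1\}$. Its cost is $\sum_{t,\theta}c_\theta v_\theta^t$ and its fleet size is $\max_t\sum_\theta v_\theta^t$.

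On day $t$, route $\theta$ delivers $g_{i,\theta}^t\ge0$ to each $i\in\theta$, subject to the vehicle capacity $S>0$:

$$\sum_{i\in\theta}g_{i,\theta}^t\le Sv_\theta^t. \tag{1}$$

Let $u_i^t=\sum_{\theta\ni i}g_{i,\theta}^t$. Each day's deliveries precede that day's demand $d_i^t$. Customer $i$ has tank capacity $Q_i$ and initial stock $Z_i$. Deliveries are *feasible* if they satisfy (1) and, for all $i$ and $t$,

$$Z_i+u_i[1,t]-d_i[1,t]\ge0,\qquad Z_i+u_i[1,t]-d_i[1,t-1]\le Q_i. \tag{2}$$

Following BGT, demand is $d_i^t=B_i^0+B_i^1(\Psi_i-\tau_t)^++\epsilon_i$, where the temperatures $\tau$ and the noise $\epsilon$ lie in

$$\mathcal U_\tau=\Big\{\tau:\ \Big|\sum_t(\tau_t-\bar\tau_t)\Big|\le\Gamma_\tau\sigma_\tau\sqrt T,\quad |\tau_t-\bar\tau_t|\le3\sigma_\tau\ \ \forall t\Big\},$$

$$\mathcal U_\epsilon=\Big\{\epsilon:\ \Big|\sum_i\epsilon_i\Big|\le\Gamma_\epsilon\sigma_\epsilon\sqrt N,\quad |\epsilon_i|\le3\sigma_\epsilon\ \ \forall i\Big\}.$$

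A *scenario* consists of $\tau\in\mathcal U_\tau$, $\epsilon\in\mathcal U_\epsilon$ and initial stocks $Z_i\in[\underline Z_i,\bar Z_i]\subseteq[0,Q_i]$. Throughout, we assume that $\sigma_\tau>0$, $B_i^1\ge0$ and $B_i^0\ge3\sigma_\epsilon$. In particular, demand is nonnegative.

We put $h_t=\bar\tau_t+3\sigma_\tau$ and write $\tau_t=h_t-6\sigma_\tau\xi_t$. Then $\mathcal U_\tau$ becomes

$$\xi\in[0,1]^T,\qquad T-K\le\sum_t\xi_t\le K,\qquad K=\min\Big\{T,\ \frac T2+\frac{\Gamma_\tau\sqrt T}{6}\Big\}. \tag{3}$$

We specify the set by its budget $K\in[T/2,T]$. Day $t$ is *cold* if $\xi_t=1$ and *warm* if $\xi_t=0$.

Unless stated otherwise, our constructions use $\sigma_\epsilon=0$, $\sigma_\tau=1/6$, $h_t=0$ and known initial stocks. They involve two types of customer. A *thermal* customer has $B^0=\Psi=0$ and $B^1=1$, so its demand is $\xi_t$. A *steady* customer has $B^1=0$.

### 3.2. Three Levels of Information

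We call a calendar:

- **clairvoyant-feasible** if feasible deliveries exist in every scenario;
- **adaptive-feasible** if these can be chosen so that the deliveries on day $t$ depend only on $Z$ and on the temperatures and demands of earlier days;
- **thermometer-feasible** if there are *caps* $x_{i,\theta}^t\ge0$, satisfying (1) and depending only on $\tau_1,\dots,\tau_{t-1}$, such that pumping until the cap is reached or the tank is full is feasible in every scenario.

Each property implies the one above it. Static and affine delivery rules are special adaptive policies. Under a thermometer policy, no information ever travels from a customer to the planner.

### 3.3. A Common Worst Case

BGT maximize demand separately for each customer. For the total demand in a time window, one temperature vector works for all customers.

Fix a window $[s,t]$ of $L=t-s+1$ days. List all days as $r_1,\dots,r_T$, starting with the days of the window in nondecreasing order of $h_r$. Define

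$$\xi^*_{r_j}=\min\{j,K\}-\min\{j-1,K\},\qquad j\in[T].$$

**Theorem 1.** *The vector $\xi^*$ satisfies (3). For every $\Psi\in\mathbb R$, it maximizes $\sum_{r=s}^t(\Psi-\tau_r)^+$ over $\mathcal U_\tau$, and the maximum is*

$$H(\Psi;s,t)=\max_{0\le k\le L}\Big\{k\Psi-\sum_{j=1}^k h_{r_j}+6\sigma_\tau\min\{k,K\}\Big\}. \tag{4}$$

*Proof:* The entries of $\xi^*$ lie in $[0,1]$ and sum to $K$, so (3) holds. For any $\xi$ satisfying (3),

$$\sum_{r=s}^t(\Psi-\tau_r)^+=\max_{J\subseteq[s,t]}\ \sum_{r\in J}(\Psi-h_r+6\sigma_\tau\xi_r).$$

If $|J|=k$, then $\sum_{r\in J}h_r\ge\sum_{j\le k}h_{r_j}$ and $\sum_{r\in J}\xi_r\le\min\{k,K\}$. So (4) is an upper bound. For $\xi=\xi^*$ and $J=\{r_1,\dots,r_k\}$, both inequalities are equalities for every $k$. □

It follows that in every scenario $d_i[s,t]$ is at most

$$W_i(s,t)=(t-s+1)(B_i^0+3\sigma_\epsilon)+B_i^1H(\Psi_i;s,t).$$

This bound does not decrease when the window grows.

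If $\sigma_\epsilon=0$, then $\xi^*$ attains the bound for all customers at once. If $|\theta|\le N/2$, it does so for all customers of $\theta$ when we set $\epsilon_i=3\sigma_\epsilon$ on $\theta$ and $\epsilon_i=-3\sigma_\epsilon|\theta|/(N-|\theta|)$ elsewhere. This noise vector sums to zero and lies in $\mathcal U_\epsilon$.

For $1\le s\le t\le T$, define the *requirements*

$$R_i(s,t)=(W_i(s,t)-Q_i)^+,\qquad R_i(0,t)=(W_i(1,t)-\underline Z_i)^+.$$

They arise as follows. Combining the first inequality of (2) on day $t$ with the second on day $s$ shows that feasible deliveries satisfy

$$u_i[s+1,t]\ge(d_i[s,t]-Q_i)^+,\qquad u_i[1,t]\ge(d_i[1,t]-Z_i)^+. \tag{5}$$

## 4. Disjoint Neighborhoods

### 4.1. An Exact Formulation

We will show that the safe calendars are those satisfying the *window inequalities*

$$S\,v_\theta[s+1,t]\ge\sum_{i\in\theta}R_i(s,t),\qquad \theta\in[\Theta],\quad t\in[T],\quad 0\le s\le t. \tag{6}$$

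**Summary of algorithm:** The planner simulates one *model tank* per customer. It starts at $\underline Z_i$, and on day $r$ it loses

$$\hat d_i^r=B_i^0+3\sigma_\epsilon+B_i^1(\Psi_i-\tau_r)^+,$$

computed from the observed temperature. For each future day $t$, a ledger entry $\ell_i(t)$ records a further amount that would be enough to cover this tank's demand through day $t$. The vehicle's load is allocated to the entries in order of $t$. When a model tank becomes full, its entries are reduced to at most the requirements of a window starting that day. The amounts allocated become the caps for the real tanks, so the driver stops at each customer at most once per visit.

**Algorithm 1: LEDGER** (for one route $\theta$)

```
Input:  calendar v, requirements R_i(s,t)
Output: caps x_i^r, issued on the morning of day r

y_i ← lowest initial stock of i;  ℓ_i(t) ← R_i(0,t)   for all i ∈ θ, t ∈ [T]
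for r = 1, …, T do
    λ ← S·v_θ^r;  x_i^r ← 0 for all i ∈ θ
    for t = r, …, T do                                  (pass t)
        for i ∈ θ do
            δ ← min{ ℓ_i(t), Q_i − y_i, λ }
            x_i^r ← x_i^r + δ;  y_i ← y_i + δ;  λ ← λ − δ
            ℓ_i(p) ← max{ ℓ_i(p) − δ, 0 }               for all p ≥ r
            if y_i = Q_i then
                ℓ_i(p) ← min{ ℓ_i(p), R_i(r,p) }        for all p ≥ r
    issue the caps x^r
    observe τ_r and subtract the model demand of day r from each y_i
```

**Theorem 2.** *Suppose that each customer lies on exactly one route, and that either $\sigma_\epsilon=0$ or every route has at most $N/2$ customers. For any calendar, the following are equivalent:*

*(a) it is clairvoyant-feasible;*

*(b) it satisfies (6);*

*(c) it is thermometer-feasible, with the caps of Algorithm 1;*

*(d) it is adaptive-feasible.*

*Proof:* The implications (c) ⇒ (d) ⇒ (a) hold by definition.

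To prove (a) ⇒ (b), fix $\theta$, $s$ and $t$. By Section 3.3, some scenario with $Z=\underline Z$ attains $W_i(\max\{s,1\},t)$ for every $i\in\theta$. In this scenario, (5) gives $u_i[s+1,t]\ge R_i(s,t)$ for every $i\in\theta$. Only route $\theta$ serves these customers, so summing and using (1) gives (6).

To prove (b) ⇒ (c), fix a route and a scenario. The caps are nonnegative, satisfy (1) and use only earlier temperatures. Also $y_i\le Q_i$ throughout. We establish three invariants.

*First,* ledger entries never increase, and on day $r$ the entry $\ell_i(p)$ is nondecreasing in $p\ge r$. Indeed, $R_i(s,p)$ is nondecreasing in $p$, and both updates preserve this order.

*Second,* during the passes of day $r$,

$$y_i+\ell_i(p)\ge\hat d_i[r,p]\qquad\text{for all }p\ge r.$$

This holds initially because $\hat d_i[1,p]\le W_i(1,p)$. An allocation raises $y_i$ by $\delta$ and lowers $\ell_i(p)$ by at most $\delta$. The update at a full tank preserves the inequality because $Q_i+R_i(r,p)\ge W_i(r,p)\ge\hat d_i[r,p]$. Moving to the next day subtracts $\hat d_i^r$ from both sides.

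*Third,* fix $t$. For $1\le r\le t$, let $E_r$ be the value of $\sum_{i\in\theta}\ell_i(t)$ after the passes of day $r$, and let $E_0$ be its initial value. We claim that

$$E_r\le S\,v_\theta[r+1,t],\qquad 0\le r\le t. \tag{7}$$

For $r=0$ this is (6). For $r\ge1$ we use induction, and consider the moment when pass $t$ of day $r$ ends.

Case (i), $\lambda=0$: All $Sv_\theta^r$ units were allocated in passes $t'\le t$. Each allocation had $\delta\le\ell_i(t')\le\ell_i(t)$, so it lowered $\ell_i(t)$ by the full amount $\delta$. Hence $E_r\le E_{r-1}-Sv_\theta^r$, and (7) follows.

Case (ii), $\lambda>0$: The remaining load did not limit any allocation in pass $t$. So the step for customer $i$ either reduced $\ell_i(t)$ to zero or ended with $y_i=Q_i$. In both cases $\ell_i(t)\le R_i(r,t)$ afterwards. Summing over $i$ and applying (6) gives (7).

Taking $r=t$ in (7) shows that $\ell_i(t)=0$ after the passes of day $t$. The second invariant then gives $y_i\ge\hat d_i^t$, so no model tank runs dry.

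It remains to compare the real stock $z_i$ with $y_i$. Initially $z_i\ge y_i$. Suppose this holds on the morning of day $r$. After pumping, the real stock is $\min\{Q_i,z_i+x_i^r\}$. This is at least the model stock $y_i+x_i^r$, because the latter is at most $Q_i$. Since $d_i^r\le\hat d_i^r$, we again have $z_i\ge y_i\ge0$ at the end of the day. Real tanks never overflow, because demand is nonnegative and pumping stops at $Q_i$. □

**Corollary 1.** *Under the assumptions of Theorem 2, the minimum-cost adaptive-feasible calendars with fleet size at most $M$ are exactly the optimal solutions of*

$$\begin{aligned}\min\quad&\sum_{t,\theta}c_\theta v_\theta^t\\ \text{s.t.}\quad&v_\theta[s+1,t]\ge\Big\lceil\frac1S\sum_{i\in\theta}R_i(s,t)\Big\rceil,&&\theta\in[\Theta],\ t\in[T],\ 0\le s\le t,\\ &\sum_\theta v_\theta^t\le M,&&t\in[T],\\ &v_\theta^t\in\{0,1\},&&\theta\in[\Theta],\ t\in[T].\end{aligned}$$

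*This formulation can be built in polynomial time. If $M\ge\Theta$, it can also be solved in polynomial time.*

*Proof:* Exactness follows from Theorem 2 and the integrality of $v$. The coefficients are computed from (4). If $M\ge\Theta$, the fleet constraints are redundant. Each remaining row has consecutive ones, so the matrix is totally unimodular and the linear relaxation is integral. □

The formulation has $\Theta T$ variables, however many customers the routes contain. The routes of the four largest instances of BGT are disjoint and have at most 46 customers each, so they meet the conditions on routes in Theorem 2.

**The role of a common variance.** A common temperature alone does not give Theorem 2. Let $T=3$ and $\tau=-a$, and take ranges of unequal width:

$$a_1\in[0,4],\qquad a_2,a_3\in[1,3],\qquad a_1+a_2+a_3=6.$$

Two customers with large empty tanks have demands $(a_t-3)^+$ and $(a_t-1)^+$, and share a single visit on day 1. At the vertices $(4,1,1)$, $(0,3,3)$, $(2,1,3)$ and $(2,3,1)$, their season demands are $(1,3)$, $(0,4)$, $(0,3)$ and $(0,3)$. By convexity, $S=4$ suffices with foresight. Without foresight, the supplier needs $S\ge1+4=5$.

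### 4.2. The Loss from Affine Rules

**Proposition 1.** *For every even $T\ge4$, there is a one-customer instance in which a calendar with one visit is thermometer-feasible for $S=1$. Every affine rule that is feasible on a calendar with at most one visit needs $S\ge T/2$. In particular, for $S=1$, affine rules incur at least twice the optimal cost.*

*Proof:* Let $T=2k$ and $K=k+1$. Take one thermal customer with $Q=Z=k$, on a route of unit cost. Then $W(s,t)=\min\{t-s+1,k+1\}$. Each requirement is 0 or 1, and it is 1 only if $s\le k<t$. By Theorem 2, one visit on day $k+1$ suffices when $S=1$.

Since $R(1,k+1)=R(k,2k)=1$, every safe calendar has a visit in $[2,k+1]$ and a visit in $[k+1,2k]$, whatever $S$ is. If there is only one visit, it is on day $k+1$. Let it deliver $u=\beta_0+\sum_{j\le k}\beta_jd^j$.

We use scenarios in which every day is warm or cold. If exactly the last $k$ days are cold, the tank is full at the visit, so $\beta_0=0$. If day $j\le k$ is cold as well, total demand is $k+1$, so $\beta_j\ge1$. Hence $u\ge k$ when exactly the first $k$ days are cold. All of these scenarios satisfy (3). □

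## 5. Overlapping Neighborhoods

We call a steady customer with daily demand 1, $Z=T-1$ and $Q=T$ a *unit customer*. It must receive at least one unit during the season. Any deliveries totalling exactly one unit satisfy (2), regardless of their timing.

### 5.1. The Value of Forecasts

**Proposition 2.** *If two distinct routes share a customer, there are data and a calendar that is clairvoyant-feasible but not adaptive-feasible.*

*Proof:* Label the routes and customers so that $1\in\theta\cap\theta'$ and $2\in\theta\setminus\theta'$. Let $T=4$, $K=3$ and $S=1$. Customer 1 is thermal with $Q=Z=1$, customer 2 is a unit customer, and all other demands are zero. Route $\theta$ runs on days 2 and 4, and route $\theta'$ runs on day 3.

With foresight, give customer 1 the amount $(\xi_1+\xi_2-1)^+$ on day 2, fill its tank on day 3, and give it $(\xi_3+\xi_4-1)^+$ on day 4. Since $\sum_t\xi_t\le3$, this uses at most one unit from $\theta$. One unit remains for customer 2.

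Without foresight, the scenarios $(1,1,0,0)$ and $(1,0,1,1)$ look the same on the morning of day 2. The first forces that day's whole load to go to customer 1. In the second, customer 1 also needs the whole load of day 4, so customer 2 runs dry. □

Thus, when $\sigma_\epsilon=0$, disjointness is exactly the condition on the routes under which forecasts are worthless for all data and calendars.

### 5.2. Checking a Calendar Is PSPACE-Hard

We use the following known result. Let $\varphi$ be a CNF formula in variables $b_1,\dots,b_{n-1}$, with $q\ge1$ clauses, each on at most three distinct variables. Let $A\subseteq[n-1]$. Starting from the indicator of $\varphi$, eliminate $b_{n-1},\dots,b_1$ in turn, averaging over $b_j\in\{0,1\}$ if $j\in A$ and maximizing otherwise. Call the result $\mathrm{val}$.

*It is PSPACE-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le1/2$.*

This follows from the public-coin, perfectly complete protocol for PSPACE of Shamir (1992), by writing the verifier's final test as an existentially quantified 3-CNF formula. See also Condon et al. (1997).

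**Summary of reduction:** The weather chooses a truth assignment. Small groups of customers pass one unit of work to a main route exactly when certain days are all cold. For each averaged variable, the supplier must split a load before learning the variable's value. The best split equalizes the two outcomes.

**Theorem 3.** *Deciding whether a given calendar is adaptive-feasible is PSPACE-hard. This holds even if every customer lies on at most two routes and is thermal or steady, the mean temperature is constant, $\sigma_\epsilon=0$, initial stocks are known, and all numerators and denominators in the data are polynomially bounded.*

*Proof:* Given $\varphi$ and $A$, we build a calendar that is adaptive-feasible if $\mathrm{val}\le1/2$ and is not if $\mathrm{val}=1$. This suffices, because PSPACE is closed under complement. Until Step 6, we let each visit have its own capacity.

**Step 1: A counting game.** Add a maximized variable $b_n$ and define

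$$F(b)=b_n\cdot\#\{\text{clauses satisfied by }b\}+(1-b_n)(q-1).$$

Put $V_n=F$, and obtain $V_{j-1}$ from $V_j$ by eliminating $b_j$ as above. Then $V_{n-1}$ equals $q$ where $\varphi$ holds and $q-1$ elsewhere. Hence $V_j\in[q-1,q]$ for $j<n$, and $V_0=q-1+\mathrm{val}$.

Set $T=2n+1$ and $K=n+1$, so that (3) requires $n\le\sum_t\xi_t\le n+1$. Associate day $2j-1$ with the literal $b_j$ and day $2j$ with its negation. Let $X(b)$ be the set of the $n$ days whose literals are true under $b$.

The indicator of a clause $l_1\vee l_2\vee l_3$ is $l_1+\bar l_1l_2+\bar l_1\bar l_2l_3$, and shorter clauses expand in the same way. So $F$ is a sum of at most $4q$ products of literals. Equivalently, there is a multiset $\mathcal G_1$ of at most $4q$ nonempty subsets of $[2n]$ such that

$$F(b)=\#\{e\in\mathcal G_1:e\subseteq X(b)\}.$$

Let $\Lambda=|\mathcal G_1|+n$. Form $\mathcal G$ by adding to $\mathcal G_1$ exactly $\Lambda$ copies of each pair of days in $[2n]$ that belong to different variables.

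**Step 2: The instance.** A *gate* for a set $e\subseteq[2n]$ has two customers. Its *probe* is thermal with $Q=Z=1$, and its *output* is a unit customer. It has two routes, with capacity 1 per visit:

- The *gate route* contains both customers and runs on the days $a+1$ with $a\in e$.
- A private route contains only the probe and runs on all other days.

Create one *plain gate* for each member of $\mathcal G$.

For each $j\in A$, call the days $2j-1$ and $2j$ *hedged*. For each hedged day $a$, create a further gate for $\{a\}$. Its gate route contains a second unit customer, the *carrier*, and makes an additional visit of capacity 1 on day $T$. This visit is new, because $n\notin A$ gives $a+1<T$. The two carriers of variable $j$ form a *hedge route*, which runs only on day $2j-1$, with capacity 1. Let $\eta_a$ denote the amount it gives to the carrier of day $a$.

Finally, the *main route* contains all outputs. It runs only on day $T$, with capacity

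$$S=\Lambda\binom n2+q-\frac12+\frac{|A|}2.$$

Every customer lies on two routes. For $X\subseteq[2n]$, define

$$\mathrm{load}(X,\eta)=\#\{e\in\mathcal G:e\subseteq X\}+\sum_{a\in X,\ a\text{ hedged}}(1-\eta_a). \tag{8}$$

When $X=X(b)$, the first term equals $\Lambda\binom n2+F(b)$.

**Step 3: If $\mathrm{val}=1$, no policy is safe.** Suppose that an adaptive policy is feasible in every scenario. Consider the scenario with cold days $X(b)\cup\{T\}$ and all other days warm. Take any gate for a set $e$, and any $a\in e\cap X(b)$.

The probe is empty at the end of day $a$. Moreover, the history through day $a$ extends to a scenario in which day $a+1$ is cold: if it is not cold already, exchange it with day $T$. The policy must therefore give the probe the gate route's whole load on day $a+1$.

Consequently, the output of a plain gate with $e\subseteq X(b)$ needs one unit from the main route. For a hedged day $a\in X(b)$, the carrier and the output together need two units. They receive $\eta_a$ from the hedge route and at most 1 from the gate route, so the main route supplies at least $1-\eta_a$. Hence $S\ge\mathrm{load}(X(b),\eta)$ for every $b$.

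Now choose $b_1,\dots,b_n$ in order. For $j\in A$ use a fair coin, and otherwise maximize $V_j$. Then $\mathbb E F(b)=V_0=q$. For $j\in A$, the amounts $\eta_{2j-1}$ and $\eta_{2j}$ depend only on $b_1,\dots,b_{j-1}$ and sum to at most 1. So variable $j$ contributes at least $1/2$ in expectation to the sum in (8). The expected load is therefore at least $S+1/2$, a contradiction.

**Step 4: If $\mathrm{val}\le1/2$, some policy is safe for binary $\xi$.** Let $X$ consist of the days in $[2n]$ that are among the first $n$ cold days. Whether $a\in X$ is known on the morning of day $a+1$.

Each private route fills its probe. On day $a+1$, for $a\in e$, the gate route gives its unit to the probe if and only if $a\in X$. By induction, each probe is full after every day's deliveries until $n+1$ cold days have occurred. After that it has no demand. It receives a unit from the gate route only when empty. Thus the probes satisfy (2).

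An output receives one unit on the first visit $a+1$ of its gate route with $a\in e\setminus X$, if there is one. On day $T$, the gate route of a hedged day $a$ gives $1-\eta_a$ to the carrier. If $a\in X$, it gives the remaining $\eta_a$ to the output. The main route supplies whatever the outputs still lack, which totals $\mathrm{load}(X,\eta)$.

It remains to choose $\eta$. Consider the morning of day $2j-1$, where $j\in A$. If $X$ contains exactly one day of each earlier variable, it determines $b_1,\dots,b_{j-1}$. In that case put

$$D=V_j(b_1,\dots,b_{j-1},1)-V_j(b_1,\dots,b_{j-1},0)\in[-1,1].$$

Otherwise put $D=0$. Set $\eta_{2j-1}=(1+D)/2$ and $\eta_{2j}=(1-D)/2$.

Case (i), $X=X(b)$ for some $b$: Let $j\in A$, and let $a$ be the day of variable $j$ that lies in $X$. Our choice gives $V_j+1-\eta_a=V_{j-1}+1/2$ along $b$. For $j\notin A$ we have $V_j\le V_{j-1}$. Summing over $j$ gives

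$$\mathrm{load}(X,\eta)\le\Lambda\binom n2+V_0+\frac{|A|}2\le S.$$

Case (ii), $X$ is not of this form: Since $|X|\le n$ and $n\ge2$, the set $X$ contains at most $\binom n2-1$ pairs of days from different variables. Hence

$$\mathrm{load}(X,\eta)\le\Lambda\Big(\binom n2-1\Big)+|\mathcal G_1|+n=\Lambda\binom n2\le S.$$

**Step 5: Fractional scenarios.** We extend this policy by systematic sampling (Madow (1949)). Given $\xi$ satisfying (3), let $P_t=\sum_{r\le t}\xi_r$. For $\alpha$ uniform on $[0,1)$, put

$$\xi_t^\alpha=\lfloor P_t+\alpha\rfloor-\lfloor P_{t-1}+\alpha\rfloor.$$

The vector $\xi^\alpha$ is binary, has sum $n$ or $n+1$, and has mean $\xi$. Its first $t$ entries depend only on $\alpha$ and $\xi_1,\dots,\xi_t$.

In scenario $\xi$, deliver the average over $\alpha$ of the deliveries of Step 4 for $\xi^\alpha$. This is a deterministic adaptive policy. It is feasible because (1) and (2) are linear and all demands in the instance are affine in $\xi$.

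**Step 6: Equal capacities.** Give every vehicle the capacity $S$, which exceeds 1. For each visit $(\theta,t)$ that had capacity 1, add to $\theta$ a steady customer with daily demand $S-1$, $Q=S-1$ and $Z=0$. Give this customer a private route that runs on every day except $t$.

The new customer must receive exactly $S-1$ units each day. On day $t$ these must come from $\theta$, which leaves one unit for the original customers. On other days the private route can supply them. So the new calendar is adaptive-feasible if and only if the old one is. Every customer still lies on two routes, and the instance and its numbers have polynomial size. □

In particular, unless NP = PSPACE, no polynomial-time construction can describe the adaptive-feasible calendars for overlapping routes by a mixed integer linear formulation.

## 6. The Value of Rescheduling

So far, foresight could change only the quantities. We now let it change the calendar too. In this section the routes are arbitrary, and several vehicles may run the same route on one day, so that $v_\theta^t\in\mathbb Z_{\ge0}$.

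**Theorem 4.** *Let $\sigma_\epsilon=0$. Suppose that every scenario can be served by its own calendar, of cost at most $C$ and fleet size at most $M$.*

*(a) If $T$ is even, there is a thermometer-feasible calendar of cost at most $3C$, with no bound claimed on its fleet size.*

*(b) If $T$ is divisible by 4, there is a thermometer-feasible calendar of cost at most $5C$ and fleet size at most $6M$.*

*In both cases the caps can be fixed in advance. The factor 3 in (a) cannot be reduced, even for adaptive-feasible calendars.*

*Proof:* We first show that fixed caps are safe if their daily totals $x_i^t$ satisfy

$$x_i[s+1,t]\ge R_i(s,t),\qquad t\in[T],\quad 0\le s\le t. \tag{9}$$

Given $t$, let $s\le t$ be the last day on which tank $i$ was full after deliveries. All later caps were pumped in full, so its stock at the end of day $t$ is at least $Q_i+x_i[s+1,t]-W_i(s,t)\ge0$. If there is no such day, the stock is at least $\underline Z_i+x_i[1,t]-W_i(1,t)\ge0$.

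For a window $J$, take the scenario of Theorem 1 with $Z=\underline Z$. Let $\Pi_J$ be a calendar and deliveries that serve it within the assumed bounds, with all visits outside $J$ then deleted. We use its deliveries as caps, and note two facts.

- If $|J|=T/2$, every day of $J$ is cold, because $K\ge T/2$. By (5), $\Pi_J$ satisfies (9) whenever $[\max\{s,1\},t]\subseteq J$.
- By (5), $\Pi_{[1,T]}$ gives customer $i$ a total of at least $R_i(0,T)$. This is at least every $R_i(s,t)$, since $\underline Z_i\le Q_i$ and $W_i$ grows with the window.

For (a), let $T=2m$. Add together $\Pi_{[1,m]}$, $\Pi_{[m+1,T]}$ and a copy of $\Pi_{[1,T]}$ with all its visits moved to day $m+1$. The first two plans give (9) when $t\le m$ or $s>m$. The third gives it when $s\le m<t$. The total cost is at most $3C$.

For (b), let $T=4k$. Add together $\Pi_{[1,2k]}$, $\Pi_{[2k+1,4k]}$, $\Pi_{[k+1,3k]}$ and two copies of $\Pi_{[1,T]}$. Compress one copy into $[k+1,2k]$ and the other into $[2k+1,3k]$, merging four days into one. A pair $(s,t)$ not covered by the first three plans has $s\le2k<t$, and also $s\le k$ or $t>3k$. Then $[s+1,t]$ contains a whole compressed copy, so (9) holds. The cost is at most $5C$, and no day uses more than $M+M+4M$ vehicles.

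For tightness, let $T=100$ and take any $K\in[50,65]$, which corresponds to $\Gamma_\tau\le9$. Take one thermal customer with $Q=Z=S=33$, on a route of unit cost.

With foresight, fill the tank on the first day on which cumulative demand will exceed 33, if there is one. More than 32 units were consumed before that day, so the remaining demand is below 33. Hence we may take $C=1$.

On the other hand, each of the windows $[1,34]$, $[34,67]$ and $[67,100]$ is entirely cold in some scenario. By (5), a safe fixed calendar has a visit in each of $[2,34]$, $[35,67]$ and $[68,100]$, so it costs at least 3. □

## 7. Conclusion

On disjoint neighborhoods that each hold at most half of the customers, the fully adaptive version of the BGT model has an exact formulation in the calendar variables alone. Past temperatures and a shut-off nozzle suffice to operate any safe calendar, and neither sensors nor forecasts enlarge the set of such calendars. Once routes overlap, forecasts can have value, and two routes per customer make checking a calendar PSPACE-hard.

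These are worst-case statements over the stated uncertainty set. Sensors may still help to estimate demand curves or to detect demand outside that set. We have not tested the formulation computationally, and its savings on practical instances remain to be measured. It would also be interesting to determine the best factor for the fleet size in Theorem 4(b).

## References

Archetti, C., L. Bertazzi, G. Laporte, M. G. Speranza. 2007. A branch-and-cut algorithm for a vendor-managed inventory-routing problem. *Transportation Science* **41**(3) 382–391.

Atamtürk, A., M. Zhang. 2007. Two-stage robust network flow and design under demand uncertainty. *Operations Research* **55**(4) 662–673.

Bandi, C., E. Han, O. Nohadani. 2019. Sustainable inventory with robust periodic-affine policies and application to medical supply chains. *Management Science* **65**(10). arXiv:1806.06744.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99**(2) 351–376.

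Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* **134**(2) 491–531.

Bertsimas, D., S. Gupta, J. Tay. Scalable robust and adaptive inventory routing. Manuscript.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* **35**(2) 363–394.

Chang, C.-S., R. L. Cruz, J.-Y. Le Boudec, P. Thiran. 2002. A min,+ system theory for constrained traffic regulation and dynamic service guarantees. *IEEE/ACM Transactions on Networking* **10**(6) 805–817.

Coelho, L. C., G. Laporte. 2014. Improved solutions for inventory-routing problems through valid inequalities and input ordering. *International Journal of Production Economics* **155** 391–397.

Condon, A., J. Feigenbaum, C. Lund, P. Shor. 1997. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing* **26**(2) 369–400.

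Cox, J. C., S. A. Ross, M. Rubinstein. 1979. Option pricing: A simplified approach. *Journal of Financial Economics* **7**(3) 229–263.

Georgiadis, L., R. Guérin, A. Parekh. 1997. Optimal multiplexing on a single link: Delay and buffer requirements. *IEEE Transactions on Information Theory* **43**(5) 1518–1535.

Goerigk, M., S. Lendl, L. Wulf. 2022. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

Grüne, C., B. Johannes, J. B. Orlin, L. Wulf. 2026. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

Jia, M., A. H. Schrotenboer, A. Marandi, F. Chen. 2026. The distributionally robust cyclic inventory routing problem. arXiv:2605.03785.

Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* **20**(3) 333–354.

Marshall, A. W., I. Olkin, B. C. Arnold. 2011. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

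Papadimitriou, C. H. 1985. Games against nature. *Journal of Computer and System Sciences* **31**(2) 288–301.

Sariowan, H., R. L. Cruz, G. C. Polyzos. 1999. SCED: A generalized scheduling policy for guaranteeing quality-of-service. *IEEE/ACM Transactions on Networking* **7**(5) 669–684.

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* **39**(4) 869–877.

Solyalı, O., J.-F. Cordeau, G. Laporte. 2012. Robust inventory routing under demand uncertainty. *Transportation Science* **46**(3) 327–340.
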